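# A Short Proof and a Correction of Approximate Controllability for the Continuity Equation of Transformers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Adu and Gharesifard state that the continuity equation of a Transformer, with its weights as control inputs, can approximate finitely many absolutely continuous solutions of non-local continuity equations on the sphere, together with their velocity fields. We give a short proof that uses no universality theorem for Transformers. The statement needs a correction. As printed, it asks one layer of fixed size to match the velocities at every instant, and we show that this is impossible. We prove that it holds, on every time horizon and in uniform norms, if either the layer may be enlarged or its velocity is averaged over short time steps. In particular, the approximation of the measures holds for the original model unchanged.

## I. INTRODUCTION

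Starting from the particle description of Transformers in [2], Adu and Gharesifard [1] studied the control system

$$\partial_t\mu_{it}+\nabla\cdot\big(F_i[\mu_{it}]\,\mu_{it}\big)=0,\qquad i\in[n]:=\{1,\dots,n\},\tag{1}$$

on the unit sphere $\mathcal S\subset\mathbb R^d$, $d\ge2$, where

$$F_i[\mu](t,x)=\mathbf P_x\,W\sigma\Big(\sum_{k=1}^{H}V_k\,m[\mu]\big(M_k^\top Q_k(x+\omega_i)\big)+b\Big).\tag{2}$$

The ingredients are as follows.

1. The map $\mathbf P_xy=y-\langle x,y\rangle x$ is the tangential projection, and $\sigma(s)=\max\{s,0\}$ acts on each coordinate.

2. Self-attention is given by
$$m[\mu](z)=\frac{\int_{\mathcal S}y\,e^{\langle z,y\rangle}\,d\mu(y)}{\int_{\mathcal S}e^{\langle z,y\rangle}\,d\mu(y)}.$$

3. The controls, which may depend on $t$, are the weights $W\in\mathbb R^{d\times r}$, $V_k\in\mathbb R^{r\times d}$, $Q_k,M_k\in\mathbb R^{p\times d}$, $b\in\mathbb R^r$, common to all $i$, and the positional encodings $\omega_i\in\mathbb R^d$ of [1, (15)]. The projection is taken at $x$, as in [1, (30)], so that (2) is tangent to $\mathcal S$.

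We call (2) a *layer* with $H$ heads, width $r$ and head size $p$. The model of [1] has $H=2$ and $r=d$.

*Problem 1.1:* Let $\nu_1,\dots,\nu_n$ be curves of absolutely continuous probability measures on $\mathcal S$ that solve

$$\partial_t\nu_{it}+\nabla\cdot\big(\chi_i[\nu_{it}]\,\nu_{it}\big)=0.\tag{3}$$

Can piecewise constant controls keep the solution of (1) with $\mu_{i0}=\nu_{i0}$ close to $\nu_i$, and $F_i$ close to $\chi_i$, for all $i$ at once?

Theorem 3.2 of [1] answers yes, with $H=2$ and $r=d$, on some interval $[0,t_f]$. Its proof, the only one we know, combines Arzelà–Ascoli arguments with the universal approximation theorem of Yun et al. [3]. That theorem concerns compositions of arbitrarily many blocks, but it is applied in [1] to a single layer. The resulting claim about instantaneous velocities is false (Proposition 3.1), so the printed statement cannot be proved verbatim. We prove two corrected forms by one argument. The first keeps both estimates and enlarges the layer. The second keeps the layer and the estimate for the measures, and averages the velocity in time.

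The difficulty is that $x$ and $i$ reach the activation in (2) only through attention, which depends on the unknown measure. We use two heads to compute the covariance of $\mu$ applied to $x+\omega_i$. Along the targets this vector determines both $x$ and $i$, so all target velocities are values of one Lipschitz function on $\mathbb R^d$. It remains to approximate that function by neurons and apply Grönwall's inequality once.

Several of these devices are borrowed. Linearizing a softmax head and cancelling its offset with a second head appears in [4, Appendix A.9]. Positional encodings are used in [3] to place tokens in disjoint regions. Trading width for fast switching is classical in relaxed control. We follow its use for neural ODEs in [5, Lemma IV.7], whose authors also remark that limited width generally prevents strong convergence of the fields. The stability estimate is of Dobrushin's type [6]; compare [7, Theorem 4.14]. Related universality and interpolation results are proved in [8], [9], for architectures in which the state enters the perceptron directly.

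Section II collects two standard facts, Section III states the results, and Section IV proves them.

## II. PRELIMINARIES ON CONTINUITY EQUATIONS AND RELU NETWORKS

We write $\mathcal W_q$, $1\le q\le\infty$, for the Wasserstein distances, so that $\mathcal W_1\le\mathcal W_q\le\mathcal W_\infty$. The set $\mathcal P(\mathcal S)$ of probability measures on $\mathcal S$ is compact for $\mathcal W_1$. Those with a density with respect to surface measure form $\mathcal P_{ac}(\mathcal S)$. We abbreviate

$$v_i(t,x):=\chi_i[\nu_{it}](t,x),\qquad F_i(t,x):=F_i[\mu_{it}](t,x).$$

*Assumption 2.1:* Each $\nu_i\in C([0,t_f];\mathcal P_{ac}(\mathcal S))$ solves (3). Each $v_i$ is bounded and continuous on $[0,t_f]\times\mathbb R^d$, and Lipschitz in $x$ uniformly in $t$.

The hypotheses of [1, Theorem 3.2] imply this for every $t_f>0$. Indeed, [1, Assumption 2.1] requires $\chi_i$ to send continuous curves of measures to bounded continuous fields whose Lipschitz constants are locally bounded in time.

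The first fact is the method of characteristics; see [10, Theorem 2.3]. Let $u[\mu](t,x)$ be a bounded continuous field on $\mathbb R^d$ that is Lipschitz in $(\mu,x)$ uniformly in $t$. For compactly supported initial data, its continuity equation has a unique continuous solution $\mu_t$. This solution is the pushforward of $\mu_0$ by the flow of $\dot x=u[\mu_t](t,x)$.

This applies to $v_i$. It also applies to (2) on each interval where the controls are constant, once (2) is extended by projecting $x$ and $y$ onto the closed unit ball. Thus

$$\mu_{it}=X_i(t,\cdot)_\#\nu_{i0},\qquad \nu_{it}=Y_i(t,\cdot)_\#\nu_{i0},\tag{4}$$

where $X_i$ and $Y_i$ are the flows of $F_i$ and $v_i$. The flow $X_i$ preserves $\mathcal S$. For $x\in\operatorname{supp}\nu_{i0}$, the point $Y_i(t,x)$ lies in $\operatorname{supp}\nu_{it}\subset\mathcal S$ for all $t$. Its velocity is therefore tangent:

$$\partial_tY_i=\mathbf P_{Y_i}v_i(t,Y_i).\tag{5}$$

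The second fact is the density of ReLU networks; see [11]. We include the usual proof.

*Lemma 2.1:* Let $Z\subset\mathbb R^d$ be compact. Every continuous $f:[0,t_f]\times Z\to\mathbb R^d$ is a uniform limit of finite sums $\sum_jw_j(t)\,\sigma(\langle a_j,z\rangle+\beta_j)$, where $a_j\in\mathbb R^d$, $\beta_j\in\mathbb R$ and $w_j\in C([0,t_f];\mathbb R^d)$.

*Proof:* The scalar functions $w(t)e^{\langle a,z\rangle}$, with $w$ continuous, span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it approximates each coordinate of $f$. On a compact interval, $e^s$ is a uniform limit of piecewise linear interpolants, and these are linear combinations of $1=\sigma(1)$ and translates of $\sigma(s)$. ■

## III. MAIN RESULTS

*Theorem 3.1:* Let $n,p\ge1$, $t_f>0$ and $\epsilon>0$ be arbitrary, and let Assumption 2.1 hold. Consider the estimates

$$\mathcal W_\infty(\mu_{it},\nu_{it})\le\epsilon,\tag{6}$$

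$$\sup_{x\in\mathcal S}\|F_i(t,x)-\mathbf P_xv_i(t,x)\|\le\epsilon,\tag{7}$$

for all $i\in[n]$ and all $t\in[0,t_f]$.

1. For some $H$ and $r$, there are piecewise constant controls for which (6) and (7) hold. If $p\ge d$, one can take $H=2$.

2. Let $H=2$ and $r=d$. For every sufficiently fine partition of $[0,t_f]$ into equal intervals, there are piecewise constant controls for which (6) holds, and (7) holds with $F_i(t,x)$ replaced by its time average $\bar F_i(t,x)$ over the interval containing $t$.

In both cases the $\omega_i$ are constant and do not depend on $\epsilon$.

The conclusions of [1, Theorem 3.2] are $\mathcal W_1(\mu_{it},\nu_{it})\le\epsilon$ and, for $1\le q<\infty$,

$$\Big(\int_{\mathcal S^n}\big\|\big(F_i(t,x_i)-v_i(t,x_i)\big)_{i\in[n]}\big\|^q\,dx_1\cdots dx_n\Big)^{1/q}\le\epsilon,\tag{8}$$

for all $t\in[0,t_f]$. The first follows from (6). For velocity fields tangent to the sphere we have $\mathbf P_xv_i=v_i$, so (8) follows from (7) after rescaling $\epsilon$. Tangency is implicit in [1], and it is necessary for (8) to hold for all $\epsilon$, because $\|F_i-v_i\|\ge|\langle v_i,x\rangle|$. Finally, the horizon in [1] may shrink with $\epsilon$, whereas here it is prescribed.

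The next result shows that the fixed layer and the instantaneous estimate cannot both be kept, even for smooth tangent fields. Let $\lambda$ be the uniform probability measure on $\mathcal S$.

*Proposition 3.1:* Let $n=1$. In each case below there are a smooth tangent field $v$, whose flow preserves $\lambda$, and a constant $\kappa>0$, such that every layer satisfies $\|F_1[\mu]-v\|_{L^1(\mathcal S)}\ge\kappa$.

1. $d=4$, $p=1$ and $H=2$, while $r$ and $\mu\in\mathcal P(\mathcal S)$ are arbitrary.

2. $d=3$, $H$ and $r$ are any fixed numbers, $p$ is arbitrary, and $\mu=\lambda$.

Extend $v$ to a smooth compactly supported field $\chi_1$ on $\mathbb R^d$ and take $\nu_{1t}\equiv\lambda$. All hypotheses of [1, Theorem 3.2] then hold. Yet, by Hölder's inequality, (8) fails for small $\epsilon$, whatever $t_f$ and the controls are. In the first case it fails at every time and for every choice of $\mu_{10}$. In the second it fails at $t=0$ for every head size.

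## IV. PROOFS OF MAIN RESULTS

Subsection A represents the targets exactly, and Subsection B approximates this representation by layers to prove Theorem 3.1. Subsection C is independent of both and proves Proposition 3.1.

### A. Representing the targets through covariances

Let $\Sigma[\mu]$ be the covariance matrix of $\mu\in\mathcal P(\mathcal S)$, and set

$$C[\mu]:=\begin{cases}\Sigma[\mu],&p\ge d,\\ \Sigma[\mu]_{11}\,I,&p<d.\end{cases}$$

Then $0\preceq C[\mu]\preceq I$. Moreover, $C$ is $\mathcal W_1$-Lipschitz, since its entries are polynomials in the first two moments of $\mu$.

*Proposition 4.1:* There are $\omega_1,\dots,\omega_n\in\mathbb R^d$ and a bounded continuous $f:[0,t_f]\times\mathbb R^d\to\mathbb R^d$, Lipschitz in its second argument uniformly in $t$, such that

$$v_i(t,x)=f\big(t,C[\nu_{it}](x+\omega_i)\big)$$

for all $i\in[n]$, $t\in[0,t_f]$ and $x\in\mathcal S$.

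*Proof:* An absolutely continuous measure on $\mathcal S$ gives no mass to affine hyperplanes, so $C_{it}:=C[\nu_{it}]$ is positive definite. By continuity in $t$, there is $c\in(0,1]$ with $cI\preceq C_{it}\preceq I$ for all $i$ and $t$. Put $R=4/c$ and $\omega_i=(R^{i-1}-1)e_1$. For $x\in\mathcal S$,

$$\|C_{it}(x+\omega_i)\|\in J_i:=\big[c(R^{i-1}-2),\,R^{i-1}\big].$$

These intervals are disjoint, because $c(R^i-2)\ge4R^{i-1}-2>R^{i-1}$. Choose bounded Lipschitz functions $\zeta_i$ on $\mathbb R$ equal to $1$ on $J_i$ and to $0$ on the other intervals. Then

$$f(t,z):=\sum_{i=1}^n\zeta_i(\|z\|)\,v_i\big(t,C_{it}^{-1}z-\omega_i\big)$$

has the required properties. ■

On the compact set $\mathcal K:=[0,t_f]\times\mathcal P(\mathcal S)\times\mathcal S$, define

$$U_i(t,\mu,x):=\mathbf P_xf\big(t,C[\mu](x+\omega_i)\big).$$

By Proposition 4.1, there is a constant $L$ such that

$$U_i(t,\nu_{it},x)=\mathbf P_xv_i(t,x),\tag{9}$$

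$$\|U_i(t,\mu,x)-U_i(t,\mu',x')\|\le L\big(\mathcal W_1(\mu,\mu')+\|x-x'\|\big).\tag{10}$$

The constant $L$ is fixed before any approximation is made. It is the only Lipschitz constant that will enter Grönwall's inequality.

### B. Using two heads to follow the targets

*Proof of Theorem 3.1:* Fix $\delta>0$.

*Step 1: Neurons.* The Jacobian of $z\mapsto m[\mu](z)$ is jointly continuous in $(\mu,z)$ and equals $\Sigma[\mu]$ at $z=0$. Given $a\in\mathbb R^d$, put $(B_a,u_a)=(I,a)$ if $p\ge d$, and $(B_a,u_a)=(e_1a^\top,e_1)$ if $p<d$. As $h\to0$,

$$D_{a,h}[\mu](z):=\frac{\big\langle u_a,\;m[\mu](hB_az)-m[\mu](0)\big\rangle}{h}\;\longrightarrow\;\langle u_a,\Sigma[\mu]B_az\rangle=\langle a,C[\mu]z\rangle,$$

uniformly for $\mu\in\mathcal P(\mathcal S)$ and bounded $z$.

Apply Lemma 2.1 to $f$, with error $\delta/2$, on a closed ball containing all the points $C[\mu](x+\omega_i)$. Let $N$ be the number of terms, and define continuous functions on $\mathcal K$ by

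$$G_{ij}(t,\mu,x):=\mathbf P_xw_j(t)\,\sigma\big(D_{a_j,h}[\mu](x+\omega_i)+\beta_j\big),\qquad j\in[N].$$

Fix $h>0$ so small that

$$\Big\|\sum_{j=1}^NG_{ij}-U_i\Big\|\le\delta\quad\text{on }\mathcal K,\text{ for all }i.\tag{11}$$

For fixed $t$, the field $G_{ij}$ is a layer with two heads and width one, with weights

$$W=w_j(t),\quad V_1=-V_2=u_{a_j}^\top/h,\quad M_1^\top Q_1=hB_{a_j},\quad Q_2=M_2=0,\quad b=\beta_j.$$

These weights do not depend on $i$, and the factorization exists because $\operatorname{rank}B_{a_j}\le p$. Padding with zeros gives a layer of width $d$. Giving each $j$ its own hidden coordinate shows that $\sum_jG_{ij}$ is a layer of width $N$ with $2N$ heads. If $p\ge d$, all $B_{a_j}$ equal $I$, so two heads suffice for the sum.

*Step 2: Controls.* Divide $[0,t_f]$ into intervals $I_\ell=[t_\ell,t_\ell+\tau)$, the last one closed.

- For part 1, use the layer $\sum_jG_{ij}(t_\ell,\cdot,\cdot)$ throughout $I_\ell$.
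- For part 2, divide $I_\ell$ into $N$ equal pieces and use the layer $NG_{ij}(t_\ell,\cdot,\cdot)$ on the $j$-th piece.

In both cases $\|F_i\|\le\Lambda:=N\max_{i,j}\sup_{\mathcal K}\|G_{ij}\|$, whatever $\tau$ is. Hence $t\mapsto X_i(t,x)$ and $t\mapsto\mu_{it}$ are $\Lambda$-Lipschitz. Take $\tau$ so small that $\Lambda\tau\le\delta t_f$, and that each $G_{ij}$ changes by at most $\delta/N$ when its three arguments move by at most $\tau$, $\Lambda\tau$ and $\Lambda\tau$. This is possible by uniform continuity on $\mathcal K$.

Let $\xi$ be any $\Lambda$-Lipschitz curve in $\mathcal S$. In both cases, the mean of $F_i(s,\xi(s))$ over $I_\ell$ is a sum of $N$ terms, and the $j$-th term is an average of values $G_{ij}(t_\ell,\mu_{is},\xi(s))$ with $s\in I_\ell$. For any $t\in I_\ell$, that term is within $\delta/N$ of $G_{ij}(t,\mu_{it},\xi(t))$. So (11) gives

$$\Big\|\frac1\tau\int_{I_\ell}F_i(s,\xi(s))\,ds-U_i(t,\mu_{it},\xi(t))\Big\|\le2\delta,\qquad t\in I_\ell.\tag{12}$$

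*Step 3: Estimates.* Take $\xi=X_i(\cdot,x)$. Its piecewise linear interpolant on the grid stays within $\Lambda\tau$ of it, and has the mean in (12) as its derivative on $I_\ell$. Integrating (12) therefore yields

$$\Big\|X_i(t,x)-x-\int_0^tU_i\big(s,\mu_{is},X_i(s,x)\big)\,ds\Big\|\le2\delta t_f+\Lambda\tau\le3\delta t_f.$$

By (5) and (9), the same expression with $(Y_i,\nu_i)$ in place of $(X_i,\mu_i)$ vanishes for $x\in\operatorname{supp}\nu_{i0}$. Let

$$E_i(t):=\max_{x\in\operatorname{supp}\nu_{i0}}\|X_i(t,x)-Y_i(t,x)\|.$$

The coupling given by (4) shows that $\mathcal W_\infty(\mu_{it},\nu_{it})\le E_i(t)$. Subtracting the two expressions and using (10), we obtain $E_i(t)\le3\delta t_f+2L\int_0^tE_i(s)\,ds$. By Grönwall's inequality,

$$\mathcal W_\infty(\mu_{it},\nu_{it})\le3\delta t_fe^{2Lt_f}.\tag{13}$$

Next take the constant curve $\xi\equiv x\in\mathcal S$ in (12). With (9), (10) and (13), this gives

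$$\|\bar F_i(t,x)-\mathbf P_xv_i(t,x)\|\le2\delta+3L\delta t_fe^{2Lt_f}.\tag{14}$$

In part 1, the field $F_i(t,x)=\sum_jG_{ij}(t_\ell,\mu_{it},x)$ is itself within $2\delta$ of $U_i(t,\mu_{it},x)$, by (11) and the choice of $\tau$. So (14) holds there with $F_i$ in place of $\bar F_i$.

Since $L$ does not depend on $\delta$, the right-hand sides of (13) and (14) are at most $\epsilon$ for small $\delta$. ■

*Remark 4.1:* One may also add $\omega_i$ to the keys and values in (2). This leaves the fields constructed above unchanged. The shift of the keys cancels in the softmax, and the shift of the values cancels because $\sum_kV_k=0$.

### C. Ruling out instantaneous approximation by a fixed layer

The first example is an instance of the low-rank bottleneck of attention [12], [13]. The second uses o-minimality to limit the oscillation of a network, an idea found in [14]; see [15] for related bounds for Transformers. We need the following consequence of Wilkie's theorem [16] and uniform finiteness [17, Chapter 3]. If $A\subset\mathbb R^k\times\mathbb R$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, then the number of boundary points of $\{s:(\theta,s)\in A\}$ is finite and bounded independently of $\theta$.

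*Proof of Proposition 3.1:* Write $F=F_1[\mu]$.

1) Let $v(x)=Jx$, where $J$ is an orthogonal skew-symmetric $4\times4$ matrix. Its flow consists of rotations. Given a layer, choose a unit vector $e$ with $Q_1e=Q_2e=0$, and let $x'=x-2\langle x,e\rangle e$.

The vector to which the projection is applied in (2) is the same at $x$ and $x'$. Hence $F(x)-F(x')\in\operatorname{span}\{x,e\}$. On the other hand, $v(x)-v(x')=2\langle x,e\rangle Je$. Therefore

$$\|F(x)-v(x)\|+\|F(x')-v(x')\|\ge2|\langle x,e\rangle|\operatorname{dist}\big(Je,\operatorname{span}\{x,e\}\big).$$

The reflection $x\mapsto x'$ preserves surface measure, so

$$\|F-v\|_{L^1(\mathcal S)}\ge\int_{\mathcal S}|\langle x,e\rangle|\operatorname{dist}\big(Je,\operatorname{span}\{x,e\}\big)\,dx=:\kappa.$$

The integrand is positive almost everywhere. The integral does not depend on $e$, because an orthogonal map sends the orthonormal pair $(e,Je)$ to $(e_1,e_2)$.

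2) For $d=3$ we have $\int e^{\langle z,y\rangle}d\lambda(y)=\sinh\|z\|/\|z\|$. Thus $m[\lambda](0)=0$, and for $z\neq0$,

$$m[\lambda](z)=\Big(\coth\|z\|-\frac1{\|z\|}\Big)\frac z{\|z\|}.$$

Write $x=\sqrt{1-s^2}\,u+se_3$, where $u\perp e_3$ is a unit vector, and put $\phi(s)=\langle F(x),e_3\times u\rangle$. The sets $\{s\in[-\frac12,\frac12]:\phi(s)>0\}$ form a definable family with parameters $u$, $W$, $V_k$, $M_k^\top Q_k$, $b$ and $\omega_1$. So each has at most $K_0$ boundary points, for an integer $K_0\ge1$ that depends only on $H$ and $r$.

Let $K=2K_0$ and $v(x)=\sin(2\pi Kx_3)\,e_3\times x$. This field rotates each circle of latitude rigidly, so its flow preserves $\lambda$. Its component along $e_3\times u$ is $\sqrt{1-s^2}\sin(2\pi Ks)$.

Fix $u$ and cut $[-\frac12,\frac12]$ into $K$ intervals of length $1/K$. In the interior of at least $K/2$ of them, either $\phi>0$ throughout or $\phi\le0$ throughout. Over one period, the positive and negative parts of $\sin(2\pi Ks)$ each have integral $1/(\pi K)$. Since $\sqrt{1-s^2}\ge\sqrt3/2$, it follows that

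$$\int_{-1/2}^{1/2}\big|\phi(s)-\sqrt{1-s^2}\sin(2\pi Ks)\big|\,ds\ge\frac K2\cdot\frac{\sqrt3}2\cdot\frac1{\pi K}=\frac{\sqrt3}{4\pi}.$$

The surface element is $ds\,du$. Integrating over the unit circle of vectors $u$ gives $\|F-v\|_{L^1(\mathcal S)}\ge\sqrt3/2$. ■
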